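# OPTIMAL CONJUGATE GRADIENT ALGORITHMS FOR EXTENDED CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Summary.* We consider an unknown analytic function of an unknown strictly convex quadratic function and of $m\ge1$ unknown linear functions of $n$ variables. It is assumed to have a positive derivative with respect to the quadratic argument and a unique minimizer. For $n\ge 3m+3$, a randomized conjugate gradient algorithm finds the minimizer, in exact arithmetic and with probability one, from at most $n+m+1$ gradients followed by one perfect search in at most $m$ dimensions. It stores $O(m)$ vectors. No method, deterministic or randomized, can achieve this with $n+m$ evaluations. We also show that some bounded number of evaluations before one such search suffices if $n\ge m+2$, but not if $n=m+1$.

*Keywords:* Unconstrained optimization, conjugate gradient methods, extended conic functions, finite termination, lower bounds.

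*AMS classification:* 65K10.

## 1. INTRODUCTION

The conjugate gradient method of Hestenes and Stiefel [5] terminates on quadratic functions. Sloboda [14] and Abaffy and Sloboda [1] retained this property for nonlinearly scaled quadratic functions. For the conic functions of Davidon [3], finite algorithms were given by Gourgeon and Nocedal [4] and by Lukšan [8]. Theorem 3.1 of [8] states that a conic function is minimized after $n$ perfect line searches in a regular case. The same paper contains a version with imperfect searches. Both versions extend to functions $\varphi(q(x),l(x))$, with $q$ quadratic and $l$ linear, if the derivatives of $\varphi$ can be computed; see also [6]. The closest earlier work is Lukšan's paper [7], which gives conjugate direction methods with finite termination for such *extended conic functions*.

We study the wider class
$$F(x)=\varphi\big(q(x),l_1(x),\dots,l_m(x)\big),\tag{1.1}$$
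where only $m$ is known, and determine how many evaluations must precede a single search in $m$ dimensions. Let $\varphi$ be analytic with $\partial\varphi/\partial q>0$, let $q$ be strictly convex, and let the minimizer be unique. Then **for $n\ge3m+3$ the optimal number is exactly $n+m+1$**. The regularity needed by the algorithm is proved to hold with probability one. In particular, $n+2$ gradients and one line search minimize every such function with $m=1$ and $n\ge6$, and $n+1$ evaluations do not suffice. We know of no earlier sharp count for this class and of no finite method for several unknown linear functions.

Evaluations made inside the final search are not counted, and we show that this search cannot be omitted. For functions known in advance to be conic, we claim no saving of evaluations over [4] and [8].

Section 2 shows how the hidden structure of (1.1) can be read from gradients. Section 3 contains the algorithm and its termination theorems. Section 4 proves the lower bound. Section 5 treats the dimensions below $3m+3$.

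## 2. EXTENDED CONIC FUNCTIONS AND THEIR GRADIENTS

Let $X\subset R_n$ be open and convex, and let $n>m\ge1$. Let $q$ be a quadratic function with gradient $\tilde g(x)$ and positive definite Hessian matrix $G$. Let $l(x)=C^Tx+l(0)$, where $C$ is an $n\times m$ matrix of rank $m$. We assume throughout that $F=\varphi(q,l)$, where $\varphi$ is of class $C^2$ on an open set containing the image of $X$, that $\sigma=\partial\varphi/\partial q>0$, and that $F$ has exactly one global minimizer $x^*$ in $X$. The conic case is $m=1$, $\varphi=q/l^2$.

With $\tau=\sigma^{-1}\nabla_l\varphi$, the gradient of $F$ is
$$g(x)=\sigma(x)h(x),\qquad h(x)=\tilde g(x)+C\tau(x).\tag{2.1}$$

More generally, we call (2.1) a *representation of order $k$* if $\sigma>0$, $\tau:X\to R_k$, $C$ is an $n\times k$ matrix of rank $k$ with range $W$, and $G$ is positive definite on $W^\perp$. We may multiply $q$ and $\tau$ by a positive constant and divide $\sigma$ by it. Let $P$ be the orthogonal projection onto $W^\perp$. The *axis*
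$$M=\{x\in R_n: P\tilde g(x)=0\}$$
is an affine subspace of dimension $k$. It meets every translate of $W^\perp$ exactly once and contains $x^*$. We write
$$\omega(x)=\big(1,\;C^Tx,\;\tau(x)\big)\in R_{2k+1}.$$

**Lemma 2.1.** *Let $n\ge m+2$. Then $F$ has a representation of some order $k\le m$ in which the components of $\omega$ are linearly independent functions on $X$. The function $\tau$ is of class $C^1$, and it is analytic if $\varphi$ is.*

**Proof.** After a linear change of $l$, we may assume that $\tau_{k+1},\dots,\tau_m$ are affine in $x$ and that no nontrivial combination of $\tau_1,\dots,\tau_k$ is affine. Let $j>k$. Since $\tau_j$ is a function of $(q,l)$, the constant vector $P\nabla\tau_j$ is a multiple of $P\tilde g(x)$ for every $x\in X$. The vectors $P\tilde g(x)$ fill an open subset of $W^\perp$, and $\dim W^\perp\ge2$. Hence $P\nabla\tau_j=0$, so that $\tau_j=a_j(l)$ with $a_j$ affine.

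The map $(q,l)$ is a submersion outside $M$. Therefore $\varphi_{l_j}=a_j\varphi_q$ on an open set, and there
$$\varphi_{l_il_j}=\frac{\partial a_j}{\partial l_i}\,\varphi_q+a_ia_j\varphi_{qq}\qquad(i,j>k).$$
Thus $\partial a_j/\partial l_i$ is symmetric in $i,j>k$, and some quadratic function $Q(l)$ satisfies $\partial Q/\partial l_j=a_j$ for $j>k$. Put $q'=q+Q(l)$. If $c_j$ are the columns of $C$, then
$$h=\nabla q'+\sum_{j\le k}\Big(\tau_j-\frac{\partial Q}{\partial l_j}\Big)c_j .$$
No nontrivial combination of the new coefficients is affine.

Finally, let $G'$ be the Hessian matrix of $q'$, and let $s\ne0$ be orthogonal to $c_1,\dots,c_k$. Since $g(x^*)=0$, the derivative of $F(x^*+\alpha s)$ equals $\sigma\alpha\, s^TG's$. Uniqueness of the minimizer gives $s^TG's>0$. □

The remaining lemmas of this section hold for any representation of order $k$. As in Lemmas 2.2 and 5.1 of [8], we start from three points on a line. Since $\sigma$ is unknown, we obtain at first only a subspace containing $W$.

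**Lemma 2.2.** *Let the gradients at the $2k+1$ points $x_0$, $x_j=x_0+v_j$ and $x_j'=x_0+2v_j$, $1\le j\le k$, be linearly independent, and let $U$ be their span. Then*
$$U=\operatorname{span}\{\tilde g(x_0),Gv_1,\dots,Gv_k\}\oplus W,$$
*and the vectors*
$$h(x_0)-2h(x_j)+h(x_j'),\qquad 1\le j\le k,\tag{2.2}$$
*form a basis of $W$.*

**Proof.** By (2.1), $U$ is contained in the displayed sum, whose dimension is at most $2k+1$. The vectors (2.2) are independent, and they lie in $W$ because $\tilde g$ is affine. □

**Lemma 2.3.** *In the situation of Lemma 2.2, let $V=[v_1,\dots,v_k]$ and let $V^TC$ be nonsingular. Let $b_i=x_0+d_i\in X$ with $d_i\in U^\perp$, and normalize the representation by $\sigma(b_1)=1$. If $d_1^TGd_i\neq0$, then*
$$h(b_i)=\frac{d_i^Tg(b_1)}{d_1^Tg(b_i)}\,g(b_i).\tag{2.3}$$
*Moreover, the vectors $(1,V^Th(b_i))\in R_{k+1}$ satisfy the same linear relations as the vectors $\omega(b_i)$.*

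**Proof.** Both $\tilde g(x_0)$ and $W$ lie in $U$. Hence $d_j^Tg(b_i)=\sigma(b_i)d_j^TGd_i$, and the symmetry of $G$ gives (2.3). Since $Gv_j\in U$, we have $V^Th(b_i)=V^T\tilde g(x_0)+V^TC\tau(b_i)$. Also $C^Tb_i=C^Tx_0$. The last assertion follows. □

The next lemma shows that one linear relation among the vectors $\omega$ removes the unknown factor $\sigma$ at almost all points.

**Lemma 2.4.** *Let $\sum\lambda_i\omega(z_i)=0$, and put*
$$e=\sum\lambda_iz_i,\qquad f=\sum\lambda_ih(z_i).\tag{2.4}$$
*Then $e\in W^\perp$ and $f=Ge$. If $e^T\tilde g(x)\ne0$, then*
$$h(x)=\frac{e^Th(z_1)+f^T(x-z_1)}{e^Tg(x)}\,g(x).\tag{2.5}$$

**Proof.** The relation means that $\sum\lambda_i=0$, $C^Te=0$ and $\sum\lambda_i\tau(z_i)=0$. Thus $f=Ge$. The numerator in (2.5) is $e^T\tilde g(x)$, and the denominator is $\sigma(x)e^T\tilde g(x)$. □

The vector $e$ obtained from the points $b_i$ lies in $U^\perp$, so the denominator of (2.5) vanishes at all the points $x_0,x_j,x_j'$. To compute (2.2) we need a second relation. We find it from the antisymmetric part of the data.

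**Lemma 2.5.** *Let $\omega(z_1),\dots,\omega(z_{2k+2})$ span $R_{2k+1}$. For $2\le i,j\le2k+2$ put*
$$\Omega_{ij}=(z_i-z_1)^T\big(h(z_j)-h(z_1)\big)-(z_j-z_1)^T\big(h(z_i)-h(z_1)\big).\tag{2.6}$$
*Then the null space of $\Omega$ has dimension one. If $(\lambda_2,\dots,\lambda_{2k+2})$ belongs to it and $\lambda_1=-\sum_{i\ge2}\lambda_i$, then $\sum\lambda_i\omega(z_i)=0$.*

**Proof.** The terms containing $G$ cancel, so that
$$\Omega=R^T\begin{pmatrix}0&I\\-I&0\end{pmatrix}R,$$
where $R$ has the columns $\big(C^T(z_i-z_1),\,\tau(z_i)-\tau(z_1)\big)$. The $2k\times(2k+1)$ matrix $R$ has rank $2k$. Hence $\Omega$ and $R$ have the same null space. □

## 3. THE OPTIMAL CONJUGATE GRADIENT METHOD

Once $W$ is known, the axis is determined by minimizing $q$ on $k+1$ translates of $W^\perp$. We use one sequence of conjugate directions for all of them, and we do not search again in the directions already explored. This combines two known devices, deflation [10], [13] and the seed method for several right-hand sides (see [2]). We include a proof because the exact number of steps matters.

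Let the columns of $Z$ be a basis of a subspace $E\subset W^\perp$, and put
$$Y=PGZ,\qquad H=I-Z(Z^TY)^{-1}Y^T.$$
Let $u_0,\dots,u_k$ be points whose residuals $r_j=P\tilde g(u_j)$ are orthogonal to $E$. In step $t=1,2,\dots$, let $\varrho_t$ be the first nonzero vector among $r_0,\dots,r_k$, and stop if there is none. Set
$$s_t=-H\varrho_t+\frac{y_{t-1}^T\varrho_t}{y_{t-1}^Ts_{t-1}}\,s_{t-1},\qquad y_t=PGs_t,\tag{3.1}$$
where the second term of $s_t$ is omitted for $t=1$. Then update, for $0\le j\le k$,
$$u_j:=u_j-\frac{s_t^Tr_j}{s_t^Ty_t}\,s_t,\qquad r_j:=r_j-\frac{s_t^Tr_j}{s_t^Ty_t}\,y_t.\tag{3.2}$$

**Lemma 3.1.** *The vectors $s_t$ are nonzero, lie in $W^\perp$, and are $G$-conjugate to each other and to $E$. The process stops after at most $n-k-\dim E$ steps, and then all $u_j$ lie in $M$.*

**Proof.** Let $K_t=E+\operatorname{span}\{s_1,\dots,s_t\}$. We prove the first assertion by induction, together with the statement that all residuals are orthogonal to $K_t$ after step $t$.

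Since $H\varrho_t-\varrho_t\in E$, we have $s_t+\varrho_t\in K_{t-1}$. Hence $s_t\in W^\perp$, $\varrho_t\in K_t$, and $s_t^T\varrho_t=-\|\varrho_t\|^2\ne0$. Conjugacy to $E$ follows from $Y^TH=0$ and the induction hypothesis.

Let $i<t$. Step $i$ added a nonzero multiple of $y_i$ to $\varrho_i$, and the result was either $0$ or $\varrho_{i+1}$. Therefore $y_i\in K_{i+1}$. Moreover $y_i\perp E$, so $y_i^TH\varrho_t=y_i^T\varrho_t$. For $i\le t-2$ we get $y_i^Ts_t=0$, because $\varrho_t\perp K_{t-1}$ and $y_i^Ts_{t-1}=0$. For $i=t-1$ the same equality follows from the coefficient in (3.1).

Thus $y_t\perp K_{t-1}$, and (3.2) makes all residuals orthogonal to $K_t$. Finally, the residuals lie in $W^\perp$, and $K_t$ is a subspace of $W^\perp$ of dimension $\dim E+t$. □

Fix an open convex set $B\subset X$ and a probability density that is positive on $B$ and zero elsewhere. A *random point* is an independent sample from this density.

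**Algorithm 3.1.**

*Step 1:* Evaluate $g$ at a random point $x_0$. Set $U:=\operatorname{span}\{g(x_0)\}$ and $k:=0$. While $k<m$, take a random point $a$ and evaluate $g$ at $a$ and at $(x_0+a)/2$.

- If these two gradients are independent modulo $U$, add them to $U$ and set $k:=k+1$, $x_k:=(x_0+a)/2$, $x_k':=a$.
- Otherwise keep $a$ and $g(a)$ for Step 3 and leave the loop.

*Step 2:* Draw points $b_1,b_2,\dots$ from a density on $B\cap(x_0+U^\perp)$. Evaluate their gradients and compute $h(b_i)$ by (2.3). Stop at the first $p$ for which the vectors $(1,V^Th(b_i))$, $i\le p$, are dependent; clearly $2\le p\le k+2$. From this relation form a pair $(e,f)$ by (2.4).

*Step 3:* Set $z_i:=b_i$ for $i<p$. Let $z_p,\dots,z_{2k+2}$ be random points, the first of them being the point kept in Step 1 if there is one. Obtain $h$ at these points from their gradients by (2.5). Compute a nonzero null vector of (2.6), and replace $(e,f)$ by the pair that it gives in (2.4).

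*Step 4:* Compute $h$ at $x_0,x_j,x_j'$ by (2.5), and obtain $W$ and $P$ from (2.2). The affine map $P\tilde g=Ph$ is now known at the $3k+4$ points
$$x_0,\dots,x_k,\quad b_1,\dots,b_p,\quad z_p,\dots,z_{2k+2},\tag{3.3}$$
and hence on their affine hull. Let $E$ be the intersection of its direction space with $W^\perp$. Form $Z$ and $Y$, and for $0\le j\le k$ set
$$u_j:=x_j-Z(Z^TY)^{-1}Z^TPh(x_j),\qquad r_j:=Ph(x_j)-Y(Z^TY)^{-1}Z^TPh(x_j).$$

*Step 5:* Perform (3.1) and (3.2) until all residuals vanish. To obtain $y_t$, choose any $\alpha_t\neq0$ with $x_0+\alpha_ts_t\in X$, evaluate $g$ there, apply (2.5), and set
$$y_t:=P\big(h(x_0+\alpha_ts_t)-h(x_0)\big)/\alpha_t .$$

*Step 6:* Minimize $F$ over the intersection of $X$ with the affine hull of $u_0,\dots,u_k$.

*Comments.* 1) Steps 1–5 use no function values and no line searches. The points $u_j$ need not lie in $X$.

2) The algorithm stores $O(m)$ vectors. The linear algebra takes $O(m^2n)$ operations in Steps 1–4 and $O(mn)$ operations per iteration in Step 5.

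3) The singular case of [8], in which a projected gradient vanishes early, needs no separate treatment. The recurrence passes to the next residual.

4) The rank tests presuppose exact arithmetic. We make no claim about rounding errors.

We call a run *regular* if $g(x_0)\ne0$ and $F$ has a representation whose order is the number $k$ found in Step 1, such that

- (R1) $V^TC$ is nonsingular;
- (R2) the denominators of (2.3) and (2.5) used in Steps 2–4 are nonzero;
- (R3) $\omega(z_1),\dots,\omega(z_{2k+2})$ span $R_{2k+1}$;
- (R4) the points (3.3) are affinely independent.

**Theorem 3.1.** *Let $n\ge3m+3$. A regular run of Algorithm 3.1 finds $x^*$ using at most $n+m+1$ gradient evaluations and one perfect search in at most $m$ dimensions.*

**Proof.** Lemmas 2.2–2.5 show that Steps 2–4 compute $h$ and $W$ correctly. By (R4), the direction space of (3.3) has dimension $3k+3$. By (R1), $C^T$ maps it onto $R_k$. Hence $\dim E=2k+3$. The initial residuals are orthogonal to $E$.

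The vector $e$ from Step 3 belongs to $E$. By Lemma 3.1 and (R2),
$$e^T\tilde g(x_0+\alpha_ts_t)=e^T\tilde g(x_0)\ne0 .$$
So (2.5) applies throughout Step 5 and yields $y_t=PGs_t$. After at most $n-3k-3$ iterations all $u_j$ lie in $M$. The vectors $C^Tu_j=C^Tx_j$ are affinely independent by (R1). Thus the affine hull of the $u_j$ is $M$, and Step 6 finds $x^*$.

If $k=m$, the number of evaluations is at most
$$(2k+1)+p+(2k+3-p)+(n-3k-3)=n+k+1 .$$
If $k<m$, Step 1 makes two further evaluations, one of which is reused. The total is then at most $n+k+2\le n+m+1$. □

**Theorem 3.2.** *Let $n\ge3m+3$. If $\varphi$ is analytic, then the run is regular with probability one, so that the conclusion of Theorem 3.1 holds almost surely. If $\varphi$ is only of class $C^2$ and $B=X$, then the run is regular with positive probability.*

**Proof.** Take the representation from Lemma 2.1, and let $k$ be its order. Under either hypothesis, the components of $\omega$ are independent on $B$.

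A continuous function that does not vanish identically on $B$ is nonzero at a random point with positive probability. If the function is analytic, this probability is one. We call an event *generic* if, given the preceding choices, it is implied by finitely many such conditions of which at most one is not analytic. It suffices to obtain regularity from a finite sequence of generic or almost sure events.

(a) *Step 1.* Almost surely the vectors $P\tilde g(x_0),PGv_1,\dots,PGv_k$ are independent and $V^TC$ is nonsingular, since $PG$ maps onto $W^\perp$ and $n-k\ge k+1$. Put
$$\delta(a)=\tau(x_0)-2\tau\big((x_0+a)/2\big)+\tau(a).$$
Suppose that $u^T\delta\equiv0$ on $B$ for some $u\ne0$. Then $\eta=u^T\tau$ satisfies
$$\eta(a)-\eta(x_0)=2^i\big(\eta(x_0+2^{-i}(a-x_0))-\eta(x_0)\big)\to\nabla\eta(x_0)^T(a-x_0).$$
So $\eta$ is affine on $B$, which is excluded. Hence it is generic that each of the first $k$ vectors $\delta(a)$ is independent of its predecessors.

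The vectors (2.2) are then independent in $W$, while $h(x_0)$ and the $h(x_j)-h(x_0)$ are independent modulo $W$. Thus the first $k$ lines are accepted. If $k<m$, the next line is always rejected, because the $2k+3$ gradients lie in a space of dimension at most $(k+2)+k$. Consequently the point kept for Step 3 is an unconditioned random point, and we may reveal it after Step 2.

(b) *Step 2.* We have $\dim U^\perp=n-2k-1\ge k+2$, and $G$ is positive definite on $U^\perp\subset W^\perp$. Almost surely the $d_i$ are independent and $d_1^TGd_i\neq0$. In particular, the first vector $e=\sum\lambda_id_i$ is nonzero. Since $e^TGe>0$, the affine function $e^T\tilde g$ is not constant. It is therefore almost surely nonzero at $z_p,\dots,z_{2k+2}$.

The $v_j$ are independent modulo $W^\perp$, the $d_i$ lie in $W^\perp$, and $3k+3\le n$. So (R4) holds almost surely.

(c) *Step 3.* The vectors $\omega(z_1),\dots,\omega(z_{p-1})$ are independent by Lemma 2.3. No hyperplane through the origin contains $\omega(B)$. Hence it is generic that $\omega(z_1),\dots,\omega(z_{2k+1})$ form a basis, which gives (R3).

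(d) *Step 4.* Write $z=z_{2k+2}$ and scale the second relation so that $\lambda_{2k+2}=1$. The other coefficients are linear functions of $\omega(z)$. Thus the second vector is $e=z-L\omega(z)$, where the matrix $L$ does not depend on $z$.

Let $x$ be one of $x_0,x_j,x_j'$, and let $w=\tilde g(x)$. By (a), $w\notin W$. If $w^Tz-w^TL\omega(z)$ vanished for all $z\in B$, then the coefficients of $\tau(z)$ in it would be zero, since no nontrivial combination of its components is affine. The remaining identity would give $w\in W$, a contradiction.

So each of the $2k+1$ continuous functions $z\mapsto e^T\tilde g(x)$ is nonzero somewhere on $B$. In the analytic case they are almost surely all nonzero, and (R2) follows.

In the $C^2$ case we must find one $z$ at which they are all nonzero. We use the freedom in $\tau$-independent directions. Suppose that their product vanishes on $B$. Then every open subset of $B$ contains an open subset on which one of the functions vanishes identically. On such a subset, $w^Tz=w^TL\omega(z)$. The original $\varphi$ shows that $\omega(z)$ is a $C^1$ function of the original $q(z)$ and $l(z)$. Differentiating, we find that $w$ lies in the span of the original $\tilde g(z)$ and the original $W$, for all $z$ in an open set. As in Lemma 2.1, $w$ then lies in the original $W$. Since $q'-q$ is a function of $l$, this means that $x$ lies on the original axis, an event of probability zero. Hence almost surely the product is nonzero on a nonempty open subset of $B$, and (R2) holds with positive probability. □

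For $\varphi\in C^2$ and $B=X$, independent repetitions therefore contain a regular run almost surely. We give no bound on their number.

## 4. THE LOWER BOUND

A *method with $N$ evaluations* chooses points $x_1,\dots,x_N\in R_n$ successively and receives the answers $F_i=F(x_i)$ and $g_i=g(x_i)$. It then names an affine subspace $\Pi$ of dimension at most $m$, and it *succeeds* if $x^*\in\Pi$. Each choice may be any Borel function of the preceding answers and of a random seed. Storage and arithmetic are unrestricted.

**Theorem 4.1.** *Let $n>m\ge1$ and $N\ge1$. There is a probability distribution on strongly convex functions (1.1), with $X=R_n$ and $\varphi$ analytic, on which a method with $N$ evaluations succeeds with probability zero in each of the following cases:*

(i) *$n\ge3m$ and $N\le n+m$;*

(ii) *$n=m+1$;*

(iii) *the method always names a subspace of dimension less than $m$.*

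As usual in information-based complexity [9], we construct functions that the method cannot distinguish. Let $\Psi$ be the space of functions $\psi(t)=\pi(t)\exp(-\|t\|^2)$ on $R_{m+1}$, where $\pi$ is a polynomial of degree at most $2N+1$. For $\theta=(q,l,\psi)$ put
$$F_\theta=q+\psi(q,l).$$
Let $\theta$ be uniformly distributed in a small open ball $\Theta$ around $q=\|x\|^2/2$, $l=(x^1,\dots,x^m)$, $\psi=0$.

On $\Theta$ we have $\|\tilde g\|^2\le\text{const}\,(1+|q|)$, and the derivatives of $\psi$ are small and decay rapidly. So for a small enough ball, $\sigma>0$ and $F_\theta$ is strongly convex. By the implicit function theorem, $x^*$ is analytic in $\theta$.

Call $t(x)=(q(x),l(x))$ the *node* of $x$, and write $t_i=t(x_i)$. At any $N+1$ or fewer distinct nodes, the value and gradient of $\psi\in\Psi$ can be prescribed arbitrarily. To see this, multiply $\prod_{j\ne i}\|t-t_j\|^2$ by affine functions. A surjective linear map has a right inverse that varies continuously under small perturbations. Hence:

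**(I)** *Small changes of at most $N+1$ distinct nodes, and of the values and gradients prescribed at them, can be matched by a small change of $\psi$.*

Let $A_j$ be the affine hull of $x_1,\dots,x_j$ and $S_j$ the span of $g_1,\dots,g_j$, with $A_0=\emptyset$ and $S_0=\{0\}$. An index $i$ is *new* if $x_i\notin A_{i-1}$.

**Lemma 4.1.** *Suppose that a method succeeds with positive probability. Then there are points $x_1,\dots,x_N$, a subspace $\Pi$ named by the method, and $\theta\in\Theta$ with the following properties for $j=N$:*

(a) *if $i\le j$ is new, then $t_i$ differs from all preceding nodes;*

(b) *if $i\le j$ is new, then $g_i\notin S_{i-1}$ or $W\subset S_{i-1}$;*

(c) *if $A_j\ne R_n$, then $M\not\subset A_j$;*

(d) *$g_i\ne0$ for $i\le j$;*

(e) *if $n=m+1$, then distinct points among $x_1,\dots,x_j$ have distinct nodes, and none of them lies on $M$.*

*Moreover, $\Pi$ is the axis of every $\theta'$ sufficiently near $\theta$ that gives the same answers at $x_1,\dots,x_N$.*

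**Proof.** By Fubini's theorem, we may fix the seed so that the Borel set $\Sigma\subset\Theta$ of successes has positive measure. We construct connected analytic submanifolds $\Theta=\Theta_0\supset\dots\supset\Theta_N$ such that:

- the first $j$ answers are constant on $\Theta_j$, and $\Theta_j$ is relatively open in the set of all parameters giving these answers;
- $\Sigma\cap\Theta_j$ has positive measure in $\Theta_j$;
- (a)–(e) hold on $\Theta_j$.

Given $\Theta_j$, the point $x_{j+1}$ is fixed. We show below that (a)–(e) hold for $j+1$ outside a closed null subset of $\Theta_j$. The answer at $x_{j+1}$ is an analytic map on $\Theta_j$, and it has constant rank outside another closed null set. Cover the remainder by countably many charts in which this map is a coordinate projection of a cube. By Fubini's theorem, some fibre of some chart meets $\Sigma$ in a set of positive measure. This fibre is $\Theta_{j+1}$.

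To verify (a)–(e), we use the fact that the zeros of an analytic function on $\Theta_j$ form a closed null set unless the function vanishes identically. In (a)–(c) only a new index $j+1$ needs attention.

(a) Take an affine function $\nu$ with $\nu=0$ on $A_j$ and $\nu(x_{j+1})=1$. Replacing $q$ by $q+\varepsilon\nu^2$ keeps us in $\Theta_j$ and changes $q(x_{j+1})-q(x_i)$ by $\varepsilon$ for every $i\le j$. So none of these differences vanishes identically.

(b) If the component of $g(x_{j+1})$ orthogonal to $S_j$ does not vanish identically, discard its zeros. Otherwise $g(x_{j+1})\in S_j$ on all of $\Theta_j$. Where (a) holds, (I) allows us to add any small vector of $W$ to $g(x_{j+1})$ without leaving $\Theta_j$. Hence $W\subset S_j$ there.

(c) Let $\mu\not\equiv0$ be an affine function vanishing on $A_{j+1}$. Let $\xi(\theta,\lambda)$ be the point of the axis at which $l=\lambda$. It is analytic in $\theta$ and affine in $\lambda$. It suffices to exclude that $\mu(\xi(\theta,\lambda))=0$ for all $\theta\in\Theta_j$ and all $\lambda$.

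Suppose that this identity holds, and fix $\theta$. By induction, some $x=\xi(\theta,\lambda)$ lies outside $A_j$. Take an affine $\nu$ with $\nu=0$ on $A_j$ and $\nu(x)=1$. The perturbation $q+\varepsilon\mu\nu$ stays in $\Theta_j$. The derivative $\dot\xi$ at $\varepsilon=0$ satisfies
$$\dot\xi\in W^\perp,\qquad PG\dot\xi+P\nabla\mu=0,\qquad\nabla\mu^T\dot\xi=0 .$$
Hence $\dot\xi^TG\dot\xi=0$, so $\dot\xi=0$ and $\nabla\mu\in W$. Thus $\mu$ is constant on the translates of $W^\perp$. Each of them meets $M$, where $\mu=0$. So $\mu\equiv0$, a contradiction.

(d) If $g(x_{j+1})=0$ for some parameter, then $F(x_{j+1})<F_i$ for $i\le j$. The node of $x_{j+1}$ therefore differs from the preceding ones. By (I), the gradient can be made nonzero within $\Theta_j$.

(e) For $n=m+1$, the matrices $[\tilde g(x_i),C]$, $i\le j$, are nonsingular by induction. So after any small change of $(q,l)$, the first $j$ answers can be restored by (I). Consequently neither $\det[\tilde g(x_{j+1}),C]$ nor $q(x_{j+1})-q(x_i)$, for $x_i\ne x_{j+1}$, vanishes identically on $\Theta_j$.

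This completes the construction. On $\Theta_N$ the subspace $\Pi$ is fixed, and $x^*\in\Pi$ on a set of positive measure. By analyticity, $x^*\in\Pi$ on all of $\Theta_N$.

Take any parameter in $\Theta_N$. By (d), the node of $x^*$ differs from $t_1,\dots,t_N$. If $x\in M$ is near $x^*$, then $g(x)$ is a small vector of $W$. By (I), we can make it zero without leaving $\Theta_N$. Hence $x\in\Pi$. It follows that $M\subset\Pi$, and $M=\Pi$ by dimension. Any $\theta\in\Theta_N$ has the required properties. □

**Proof of Theorem 4.1.** Suppose that a method succeeds with positive probability, and apply Lemma 4.1. Case (iii) is impossible, since $\Pi=M$. In case (ii), by (e) and (I), every small change of $q$ is compatible with the answers. Adding to $q$ a small linear function with gradient outside $W$ moves the axis, a contradiction.

Consider case (i). Write $\sigma_i,\tau_i,h_i$ for the quantities (2.1) at $x_i$. Let $D\subset W^\perp$ be spanned by the differences $x_i-x_j$ with $t_i=t_j$. By (a), $\dim D$ is at most the number of indices that are not new. Also $\dim D\le\dim A_N$, which is one less than the number of new indices. Therefore
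$$2\dim D+1\le N\le n+m\le2(n-m).$$
So $D\neq W^\perp$, and there is a linear function $v$ vanishing on $D$ with $\nabla v\notin W$.

We use continuous deformations $q_\varepsilon,l_\varepsilon,\tau_i^\varepsilon$ of $q,l,\tau_i$ such that
$$\nabla q_\varepsilon(x_i)+C_\varepsilon\tau_i^\varepsilon=h_i\qquad(1\le i\le N).\tag{4.1}$$
We require that $t_i=t_j$ imply equality of the deformed nodes and $\tau_i^\varepsilon=\tau_j^\varepsilon$. By (I), we can then prescribe for $\varphi$ the value $F_i$ and the gradient $\sigma_i(1,\tau_i^\varepsilon)$ at the deformed nodes. This preserves all answers. By Lemma 4.1, *the axis of $(q_\varepsilon,l_\varepsilon)$ is $M$ for all small $\varepsilon$.*

*Case 1: $A_N\ne R_n$.* By (c), there are $x\in M$ and an affine $\nu$ with $\nu=0$ on $A_N$ and $\nu(x)=1$. Keep $l$ fixed.

- If $\nabla\nu\notin W$, take $q_\varepsilon=q+\varepsilon\nu^2$ and $\tau_i^\varepsilon=\tau_i$.
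- If $\nabla\nu=C\gamma$, take $q_\varepsilon=q+\varepsilon\nu v$ and $\tau_i^\varepsilon=\tau_i-\varepsilon v(x_i)\gamma$.

Both deformations satisfy the requirements. However, $P\nabla q_\varepsilon(x)$ equals $2\varepsilon P\nabla\nu$ or $\varepsilon P\nabla v$, respectively, and is nonzero. Thus $x$ leaves the axis, a contradiction.

*Case 2: $A_N=R_n$.* There are $n+1$ new indices and at most $m-1$ others. Interpolate the $\tau_i$ at the new indices by an affine map. The errors at the other indices span a proper subspace of $R_m$. Hence there are a unit vector $u\in R_m$ and an affine function $a$ with
$$u^T\tau_i=a(x_i)\qquad(1\le i\le N).$$
Put $c=Cu$ and $W_0=\{Cw:w\perp u\}$. We set $l_\varepsilon=l+\varepsilon\chi u$, so that $C_\varepsilon=C+\varepsilon\nabla\chi\,u^T$, with the following choices.

- If $\nabla a\notin W$, take $\chi=a$, $q_\varepsilon=q-\tfrac12\varepsilon a^2$ and $\tau_i^\varepsilon=\tau_i$.
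- If $\nabla a=C\gamma$, take $\chi=v$, $q_\varepsilon=q-\varepsilon av-\tfrac12\varepsilon^2(u^T\gamma)v^2$ and $\tau_i^\varepsilon=\tau_i+\varepsilon v(x_i)\gamma$.

If $t_i=t_j$, then $a(x_i)=a(x_j)$ and $v(x_i)=v(x_j)$, so coinciding nodes and their data stay equal. Substitution verifies (4.1). The same substitution, with an arbitrary point $x$ in place of $x_i$ and with $a(x)u$ in place of $\tau_i$, gives
$$\tilde g(x)+a(x)c-\nabla q_\varepsilon(x)\in W_\varepsilon:=\operatorname{range}C_\varepsilon .$$
For $\varepsilon\ne0$ we have $W\cap W_\varepsilon=W_0$, because $\nabla\chi\notin W$. Since $M$ is the axis both before and after the deformation,
$$\tilde g(x)+a(x)c\in W_0\qquad(x\in M).$$

Thus the affine map $x\mapsto\tilde g(x)+a(x)c$, taken modulo $W_0$, vanishes on an affine subspace of dimension $m$. Its values span a space of dimension at most $n-m$. Its value at $x_i$ is $h_i$ modulo $W_0$. Therefore
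$$\dim S_N\le(n-m)+(m-1)=n-1 .$$

On the other hand, $g_i\in S_{i-1}$ for at least one of the $n+1$ new indices. By (b), $W\subset S_N$, and hence $\tilde g(x_i)\in S_N$ for all $i$. These vectors span $R_n$, because $A_N=R_n$ and $G$ is nonsingular. This contradiction completes the proof. □

Theorems 3.1, 3.2 and 4.1 together give the main result.

**Corollary 4.1.** *Let $m\ge1$ and $n\ge3m+3$. Consider all functions satisfying the assumptions of Section 2 with $\varphi$ analytic. The least $N$ for which some method with $N$ evaluations succeeds almost surely on each of them is $n+m+1$.*

## 5. FURTHER EXTENSION

Theorem 4.1 (ii) excludes any bound on the number of evaluations when $n=m+1$. One more dimension is enough to restore such a bound. We use the known fact that infinitesimal symmetries can be computed from gradients by solving a linear system. Pottmann and Randrup [12] used it for surfaces of revolution; see [11] for a general account.

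**Theorem 5.1.** *Let $n\ge m+2$ and let $\varphi$ be analytic. Take $n(n+1)$ random points $x_i$. Let $\mathcal L$ be the space of affine vector fields $\xi$ such that $\xi(x_i)^Tg(x_i)=0$ for all $i$, and let $\Pi$ be the set of their common zeros. Then, with probability one, $\Pi$ is an affine subspace of dimension at most $m$ containing $x^*$.*

**Proof.** Let $\mathcal L_F$ be the space of affine fields with $\xi^Tg\equiv0$ on $X$. As long as the current solution space contains a field outside $\mathcal L_F$, the next random point lowers its dimension almost surely, by analyticity. The initial dimension is $n(n+1)$. Hence $\mathcal L=\mathcal L_F$ almost surely.

The function $F$ is constant along the trajectories of each $\xi\in\mathcal L_F$. Since the minimizer is unique, $\xi(x^*)=0$. Thus $x^*\in\Pi$.

For independent vectors $s,w\in W^\perp$, the field
$$\xi(x)=\big(w^T\tilde g(x)\big)s-\big(s^T\tilde g(x)\big)w$$
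belongs to $\mathcal L_F$ by (2.1). It vanishes only where $s^T\tilde g=w^T\tilde g=0$. Since $\dim W^\perp\ge2$, every point of $\Pi$ satisfies $P\tilde g=0$. Hence $\Pi\subset M$. □

For analytic $\varphi$ and $n>m$, a bounded number of evaluations followed by one search in at most $m$ dimensions therefore suffices if and only if $n\ge m+2$. The exact number for $m+2\le n\le3m+2$ is not determined here.
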